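# Pattern formation on grid graphs using a near-minimal number of leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many leaders are needed to form a given pattern under the Laplacian dynamics $\dot x=-Lx+ax+Bu$ on the unweighted $N\times N$ grid graph. A pattern assigns an arbitrary closed subinterval of $[-1,1]$ to each agent. We attach to it an index $\Phi$, computed from local feasibility tests. Any strategy that forms the pattern from all initial states in the unit cube, with inputs bounded by $\Lambda\ge1$, needs at least $c\Phi/\log(N\Lambda)$ leaders. For $a\le0$ the input bound can be dropped. Conversely, $C\Phi\log^6(N/\eta)$ leaders, found in polynomial time, form the pattern up to an error $\eta$ at every agent, and each of them uses only its own state. We then take $a=0$ and prescribe only the signs of the states. Almost every translate of a piecewise analytic planar shape without cusps is formed exactly by $O(\log^7N)$ leaders. For almost every translate of an analytic shape on the $d$-dimensional grid, $O(\log^{d-1}N)$ leaders suffice, and some shapes need this many.

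## 1 Introduction

Formation control is one of the basic tasks of multi-agent coordination (cf. Oh et al., 2015). Most of its theory gives an input to every agent. In a tissue or a physically coupled array, however, the agents interact on their own and only a few of them can be actuated. These leaders must then produce the pattern through the inherent interaction.

Li et al. (2025) pose this problem for the dynamics $\dot x=-Lx+ax+Bu$ and for patterns proportional to a vector $\alpha\in\{\pm1\}^n$. They solve it by a linear quadratic design, which they implement with distributed observers. The leader set is taken as given. It must make the pattern an equilibrium, make the system controllable, and induce a connected subgraph. The first requirement means that every follower has exactly $a/2$ neighbors of the opposite sign. In their numerical example on a grid, seven of the nine agents are leaders. This leaves open how few leaders a given pattern needs, where they should be placed, and how much they gain by sharing information.

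Leader selection has been studied for controllability (Notarstefano and Parlangeli, 2013; Olshevsky, 2014), control energy (Pasqualetti et al., 2014), noise rejection (Clark et al., 2014) and cut objectives (John et al., 2026). These criteria involve no target pattern. The placement of stubborn agents in Boyd et al. (2024) relies on a monotone submodular objective. The closest problem arises in image compression, where a few pixels are stored and the others are filled in by the Laplace equation. Asymptotic optimality conditions (Belhachmi et al., 2009) and effective heuristics (Hoeltgen et al., 2015; Kämper et al., 2024) are available there. We know of no published approximation guarantee in two dimensions for arbitrary pointwise constraints.

In this paper, a pattern prescribes an interval for each agent. This covers exact patterns, tolerance bands, and black-and-white patterns in which only signs matter. We show that on the planar grid the leader problem is essentially local. Around each agent, find the largest square on which the pattern is compatible with the uncontrolled dynamics. The resulting index $\Phi$ is roughly the number of such squares needed to cover the grid.

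The difficulty is to join the local solutions. Pasting them along a curve would turn every agent on the curve into a leader. Moreover, where two local solutions cross, the intervals may leave no room for error. We prove that such crossings are rare, and that the pasting error can be screened by a leader set that is dense only near the crossings on the curve.

Our contributions are the following.

1. For every real $a$ and every pattern on the unweighted $N\times N$ grid, a polynomial-time algorithm selects leaders that form the pattern up to an error $\eta$. Their number is within a factor $C\log^7(N\Lambda/\eta)$ of the minimum for exact formation by any strategy with inputs bounded by $\Lambda$. For $a\le0$ the factor is $C\log^7(N/\eta)$, with no input bound (Theorem 3).
2. These leaders need no observers and no communication, and they need not be adjacent (Theorem 2).
3. For $a=0$ and sign patterns, the worst-case number of leaders for convex planar shapes that contain a fixed disc and avoid the border is $N^{2/3}$, up to logarithmic factors (Theorem 4). For almost all translates of analytic shapes in dimension $d$, the worst-case order is exactly $\log^{d-1}N$ (Theorem 5).

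Several ideas are borrowed. The index is modeled on the local feature size integral of Ruppert (1995). Partitions by balls of random radii are standard (cf. Calinescu et al., 2005). Polynomial approximation of discrete harmonic functions is used by Buhovsky et al. (2022), and screening by small absorbers goes back at least to Rauch and Taylor (1975). Lemma 2 adapts the argument of Pasqualetti et al. (2014). Theorem 5 uses the multipole idea of Greengard and Rokhlin (1987). It is a quantitative lattice relative of Hilbert's lemniscate theorem (cf. Bishop et al., 2025).

Section 2 defines patterns and the index. Section 3 proves the lower bound. Section 4 constructs the leaders and their control strategy. Section 5 treats geometric shapes, and Section 6 concludes.

## 2 Problem formulation

Consider the grid graph with vertex set $\mathcal V=\{1,\dots,N\}^2$, where $N\ge2$ and $n=N^2$. Its Laplacian is given by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$, where $\mathcal N_i$ is the set of neighbors of $i$. For a nonempty leader set $S\subset\mathcal V$, the dynamics are

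$$\dot x=-Lx+ax+Bu. \tag{1}$$

Here $a\in\mathbf R$, and the columns of $B$ are the unit vectors indexed by $S$. The other agents are followers.

We write $|i-j|$ for the distance in the maximum norm and put $Q(i,r)=\{j\in\mathcal V:|i-j|\le r\}$ and $a_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Statements on running time refer to rational data.

**Definition 1.** A *pattern* is a set $\mathcal P=\prod_{i\in\mathcal V}I_i$, where each $I_i\subset[-1,1]$ is a nonempty closed interval. The set $\mathcal P^\eta$ is obtained by extending each interval by $\eta$ on both sides.

**Example 1.** Let $\alpha\in\{\pm1\}^n$. The intervals $I_i=\{\alpha_i\}$ give a pattern of Li et al. (2025) at unit amplitude. The intervals $I_i=\alpha_i[\gamma,1]$ give the *sign pattern* $\mathcal P(\alpha,\gamma)$ with contrast $\gamma>0$. If $\eta=\gamma/2$, every point of $\mathcal P(\alpha,\gamma)^\eta$ still has exactly the signs $\alpha$. Other choices describe grey-scale images with agent-dependent tolerances.

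**Definition 2.** The set $S$ *forms* $\mathcal P$ with input bound $\Lambda$ if, for every $x(0)\in[-1,1]^n$, some input with $\|u(t)\|_\infty\le\Lambda$ yields $\operatorname{dist}(x(t),\mathcal P)\to0$. The least size of such a set is $\ell_\Lambda(\mathcal P)$. For $\Lambda=\infty$, all locally integrable inputs are allowed.

The input may depend on $x(0)$ in any way. Hence $\ell_\Lambda$ bounds from below the number of leaders of every strategy with this input bound, including centralized and nonlinear ones.

**Definition 3.** Let $r\ge0$ be an integer. A function $y$ on $Q(i,r)$ is a *local equilibrium* if $(Ly)_j=ay_j$ for all $j\in Q(i,r-1)$. It is *admissible* if $y_j\in I_j$ for all $j\in Q(i,r)$.

Let $R_*$ be the largest integer with $R_*\le N$ and $aR_*^2\le1$. Let $R_i$ be the largest $r\le R_*$ such that $Q(i,r)$ carries an admissible local equilibrium. Put $r_i=1+R_i$ and

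$$\Phi=\Phi(\mathcal P)=\sum_{i\in\mathcal V}r_i^{-2}. \tag{2}$$

Each $R_i$ is found by linear programming. An admissible local equilibrium on $Q(i,r)$ restricts to one on $Q(j,r-|i-j|)$. Therefore $r$ is 1-Lipschitz, that is, $|r_i-r_j|\le|i-j|$.

We solve the leader problem in two steps.

**Step 1.** Show that every strategy needs about $\Phi$ leaders.

**Step 2.** Select about $\Phi$ leaders and design a decentralized control strategy for them.

## 3 The lower bound on the number of leaders

We first observe that time-varying inputs hold no more patterns than constant inputs.

**Lemma 1.** *If $S$ forms $\mathcal P$, then some $\bar x\in\mathcal P$ satisfies $(L\bar x)_j=a\bar x_j$ for all $j\notin S$.*

**Proof.** A trajectory that approaches $\mathcal P$ is bounded. Its averages $T^{-1}\int_0^Tx(t)\,dt$ therefore have a limit point $\bar x$, which lies in $\mathcal P$ by convexity. Averaging the follower equations in (1) gives the claim. ∎

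When $a>0$, the leaders must also restrain the unstable modes.

**Lemma 2.** *Let $a\ge N^{-2}$ and $1\le\Lambda<\infty$. If $m$ leaders form a pattern with input bound $\Lambda$, then $n\min\{a,1\}\le Cm\log(N\Lambda)$.*

**Proof.** Let $A=aI-L$, and let $E$ be spanned by the eigenvectors of $A$ with eigenvalues in $[a/2,a]$. The eigenvalues of $L$ are

$$4\sin^2\frac{\pi k}{2N}+4\sin^2\frac{\pi l}{2N}\le\frac{\pi^2(k^2+l^2)}{N^2},\qquad 0\le k,l<N.$$

Hence $\dim E\ge n\min\{a,1\}/(4\pi^2)$.

Put $h=\lceil\dim E/m\rceil-1$. Since $hm<\dim E$, some $y\in E$ with $\|y\|_2=1$ satisfies $B^TA^jy=0$ for $0\le j<h$. The matrix $D=\frac{3a}4I-A$ has norm at most $a/4$ on $E$, and $B^TD^jy=0$ for $j<h$. Expanding $e^{-At}=e^{-3at/4}e^{Dt}$ gives

$$\int_0^\infty\|B^Te^{-At}y\|_2\,dt\le\sum_{j\ge h}\frac{(a/4)^j}{(3a/4)^{j+1}}=\frac2a\,3^{-h}.$$

Take $x(0)=y$ and an input that forms the pattern. The function $y^Te^{-At}x(t)$ starts at $1$, tends to $0$, and has derivative $y^Te^{-At}Bu$. Since $\|u\|_2\le N\Lambda$, we obtain $3^h\le2N\Lambda/a\le2N^3\Lambda$. The claim follows from $\dim E\le m(h+1)$. ∎

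**Theorem 1.** *For every $a\in\mathbf R$, every pattern $\mathcal P$ and every $1\le\Lambda<\infty$,*

$$\ell_\Lambda(\mathcal P)\ge \frac{c\,\Phi}{\log(N\Lambda)}.$$

*If $a\le0$, then $\ell_\infty(\mathcal P)\ge c\,\Phi/\log N$.*

**Proof.** For any finite nonempty set $Z$ of points in the plane, summing over concentric squares gives

$$\sum_{i\in\mathcal V}(1+\operatorname{dist}(i,Z))^{-2}\le C|Z|\log N. \tag{3}$$

Suppose that $S$ forms $\mathcal P$. The vector of Lemma 1 shows that $R_i\ge\min\{R_*,\operatorname{dist}(i,S)\}$. Hence

$$\Phi\le C|S|\log N+n(1+R_*)^{-2}.$$

The last term is at most $1$ if $a\le N^{-2}$. Otherwise it is at most $n\min\{a,1\}$, and Lemma 2 applies. ∎

**Remark 1.** If $a>1$, then $R_*=0$ and $\Phi=n$. For the value $a=4$ used in the example of Li et al. (2025), every strategy with polynomially bounded inputs therefore needs at least a constant times $n/\log n$ leaders on a large grid.

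## 4 Decentralized control strategy

Throughout this section we fix $\eta\in(0,1/2]$ and put

$$\epsilon=\eta/6,\qquad p=\lceil\log_2(2N/\epsilon)\rceil\le C\log(N/\eta).$$

The border of the grid is handled by reflection. Let $\pi:\mathbf Z^2\to\mathcal V$ act on each coordinate as the $2N$-periodic map with $\pi(k)=\pi(1-k)=k$ for $1\le k\le N$. We also write $L$ for the Laplacian of $\mathbf Z^2$. Then $L(y\circ\pi)=(Ly)\circ\pi$, and $\pi$ maps the full lattice square of radius $r$ about $i\in\mathcal V$ onto $Q(i,r)$. Thus local equilibria lift to full lattice squares.

The following covering lemma is used twice.

**Lemma 3.** *Let $\varrho:\mathcal V\to[1,N+1]$ be 1-Lipschitz and let $0<\lambda\le1/8$. Go through the agents in any order, and select $i$ unless $|i-k|\le\lambda\varrho_k$ for some $k$ already selected. Call the selected set $K$ a $\lambda$-net for $\varrho$. Then the squares $Q(k,\lambda\varrho_k)$, $k\in K$, cover $\mathcal V$. Distinct $k,k'\in K$ satisfy $|k-k'|>\lambda\min\{\varrho_k,\varrho_{k'}\}$, and*

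$$|K|\le36\lambda^{-2}\sum_i\varrho_i^{-2}.$$

**Proof.** Covering and separation hold by construction. Separation and the Lipschitz property make the squares $Q(k,\lambda\varrho_k/3)$ disjoint. Each contains at least $(\lambda\varrho_k/3)^2$ agents, and $\varrho\le2\varrho_k$ on it. Each therefore contributes at least $\lambda^2/36$ to the sum. ∎

The next two lemmas limit how often two local equilibria can cross. The first is a standard gradient estimate, proved here uniformly in $a$.

**Lemma 4.** *Let $g$ be a local equilibrium on the lattice square of radius $r\ge1$ about the origin, with $ar^2\le1$ and $|g|\le G$. Then $|g(1,0)-g(0,0)|\le5G/r$.*

**Proof.** Consider the rectangle $1\le k\le r$, $|l|\le r$, and the functions

$$h(k,l)=g(k,l)-g(1-k,l),\qquad \psi(k,l)=G\Big(\frac{10k-5}r-\frac{3k(k-1)}{r^2}+\frac{2l^2}{r^2}\Big).$$

On the rectangle, $\psi\ge0$ and $L\psi=2G/r^2$. Where $k=r$ or $|l|=r$, we have $\psi\ge2G\ge h$. The function $z=\psi-h$ also satisfies $z(0,l)\ge-z(1,l)$.

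Suppose that $z$ has a negative minimum on the rectangle, and take a minimizer with the largest $k$. Then $k<r$ and $|l|<r$. No neighbor has a smaller value and the right neighbor has a larger one, so $Lz<0$ there. But $0<h\le2G$ at this point, so $Lz=2G/r^2-ah\ge0$. This contradiction shows that $h(1,0)\le\psi(1,0)=5G/r$. The same argument applies to $-g$. ∎

We say that a function *changes sign* on a set if it takes there a value above $\epsilon$ and a value below $-\epsilon$.

**Lemma 5.** *Let $g$ be a local equilibrium on $Q(o,R)$, with $R\le R_*$ and $|g|\le2$. Let $s$ be an integer with $1\le s\le R/20$. Then $g$ changes sign on $Q(i,s)$ for at most $CpRs$ agents $i\in Q(o,R/2)$.*

**Proof.** Lift $g$ to $\mathbf Z^2$, so that all squares are full lattice squares. Let $\bar g$ be $g$ clipped to $[-\epsilon/2,\epsilon/2]$. We first show that

$$\sum_{\text{edges }jj'\text{ in }Q(o,0.9R)}|\bar g_j-\bar g_{j'}|\le CpR\epsilon. \tag{4}$$

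It suffices to bound the contribution of each row and each column by $Cp\epsilon$. This is trivial if $R<600p$, so assume $R\ge600p$.

Let $\partial$ be the forward difference along rows. It maps a local equilibrium to a local equilibrium on a square whose radius is smaller by one. Apply Lemma 4 $p$ times with $r=\lfloor R/(10p)\rfloor\ge R/(20p)$. This gives

$$|\partial^pg|\le2(100p/R)^p\quad\text{on }Q(o,0.9R).$$

Take a row segment of $k\le R/600$ steps in this square. By Newton's forward difference formula, $g$ differs there from a polynomial of degree less than $p$ by at most

$$\binom kp\,2\Big(\frac{100p}R\Big)^p\le2\Big(\frac{100ek}R\Big)^p\le2^{1-p}\le\frac\epsilon N.$$

The polynomial has at most $p$ monotone pieces, so its clipped version has variation at most $p\epsilon$. Thus $\bar g$ has variation at most $(p+2)\epsilon$ on the segment. A bounded number of segments cover the row. Columns are treated in the same way, and (4) follows.

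Now suppose that $g$ changes sign on $Q(i,s)$. Let $t$ be an integer with $s\le t\le2s$, and let $M>\epsilon$ be the maximum of $g$ on $Q(i,t)$. If $a<0$, this maximum is attained on the boundary cycle of $Q(i,t)$. If $a\ge0$, the function $g_j+aM\|j-i\|_2^2/4$ is subharmonic, so $g\ge M-aMt^2/2\ge M/2$ somewhere on that cycle. The same reasoning applies to $-g$. Hence $\bar g$ has variation at least $\epsilon$ on each of these cycles.

The edges in $Q(i,2s)$ thus contribute at least $s\epsilon$ to (4). An edge lies in $Q(i,2s)$ for at most $(4s+1)^2$ agents $i$. The number of agents in question is therefore at most $(4s+1)^2CpR\epsilon/(s\epsilon)\le CpRs$. ∎

We now paste the local equilibria together. For $w\in\mathcal P$, let $\sigma_i$ be the largest integer $s\le R_*$ for which there are admissible local equilibria $y^-$ and $y^+$ on $Q(i,s)$ with

$$y^--2\epsilon\le w\le y^++2\epsilon\quad\text{on }Q(i,s). \tag{5}$$

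Put $\rho_i=1+\sigma_i$. By restriction, $\rho$ is 1-Lipschitz. The vector $w$ itself may jump inside $Q(i,\sigma_i)$.

**Lemma 6.** *One can compute in polynomial time a vector $w\in\mathcal P$ with $\sum_i\rho_i^{-2}\le Cp^2\Phi$.*

**Proof.** Let $K$ be a $1/8$-net for $r$, so that $|K|\le C\Phi$. For each $k\in K$, fix an admissible local equilibrium $y^k$ on $Q(k,R_k)$, and choose $t_k$ uniformly at random in $[r_k/8,r_k/4]$. Put $w_i=y_i^k$, where $k$ is the first element of $K$ with $|i-k|\le t_k$. Then $w\in\mathcal P$.

Let $K_i=\{k\in K:|i-k|\le r_k/3\}$. For $k\in K_i$, the Lipschitz property gives

$$\tfrac34r_i\le r_k\le\tfrac32r_i,\qquad R_k-|i-k|\ge\tfrac12r_i-1. \tag{6}$$

By the separation of the net, $|K_i|\le C$.

Let $s\ge1$ be an integer and let $r_i\ge100s$. If $Q(k,t_k)$ meets $Q(i,s)$, then $|i-k|\le r_k/4+(r_k+|i-k|)/100$, so $k\in K_i$. By (6), each $y^k$ with $k\in K_i$ is an admissible local equilibrium on $Q(i,s)$. We claim that $\sigma_i<s$ implies both of the following statements.

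(a) Some $k\in K_i$ satisfies $\big|t_k-|i-k|\big|\le s$.

(b) For some $k,k'\in K_i$, the difference $y^k-y^{k'}$ changes sign on $Q(i,s)$.

If (a) fails, each square $Q(k,t_k)$ either contains $Q(i,s)$ or misses it. Then $w$ equals a single $y^k$ on $Q(i,s)$, and (5) holds.

If (b) fails, each pair in $K_i$ can be oriented as $k\to k'$ so that $y^k\ge y^{k'}-\epsilon$ on $Q(i,s)$. In a tournament, a vertex of maximal out-degree reaches every other vertex in at most two steps. Such a vertex supplies $y^+$ in (5), and the reversed tournament supplies $y^-$. This proves the claim.

Let $\mathcal C_s$ be the set of agents with $r_i\ge100s$ that satisfy (b). It does not depend on the radii $t_k$. Fix $o\in K$, put $R=\lceil r_o/4\rceil$, and consider $i\in\mathcal C_s\cap Q(o,r_o/8)$. Then $7r_o/8\le r_i\le9r_o/8$, so $r_o\ge88$ and $s\le R/20$. By (6), each $k\in K_i$ satisfies

$$R_k-|k-o|\ge\tfrac5{16}r_o-1\ge R.$$

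Thus Lemma 5 applies on $Q(o,R)$ to the differences in (b). By (6) and separation, only a bounded number of pairs $k,k'$ occur as $i$ ranges over $Q(o,r_o/8)$. Hence $|\mathcal C_s\cap Q(o,r_o/8)|\le Cpr_os$. Summing over $o\in K$ gives

$$\sum_{i\in\mathcal C_s}r_i^{-1}\le Cps\,\Phi. \tag{7}$$

For each agent $i$, let $s$ be the least power of two with $s>\sigma_i$. Then $\rho_i^{-2}\le4/s^2$. Either $r_i<100s$, in which case $\rho_i^{-2}\le Cr_i^{-2}$, or both (a) and (b) hold. Therefore

$$\sum_i\rho_i^{-2}\le C\Phi+\sum_s\frac4{s^2}\sum_{i\in\mathcal C_s}\sum_{k\in K_i}\mathbf 1\big\{\big|t_k-|i-k|\big|\le s\big\}, \tag{8}$$

where $s$ runs over the at most $p$ powers of two in $[1,N]$. Each indicator has expectation at most $Cs/r_i$. By (7), the right side of (8) has expectation at most $Cp^2\Phi$.

Finally, this right side is a sum of step functions of the individual variables $t_k$, with integer breakpoints. Minimizing each of them separately gives a deterministic choice. ∎

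The leader set is now defined as follows:

$$S\text{ is a }\lambda\text{-net for }\rho,\qquad\lambda=c_0p^{-2}, \tag{9}$$

where $c_0$ is a small absolute constant. Lemmas 3 and 6 give $|S|\le Cp^6\Phi$.

Let $X_t$ be the continuous-time random walk on $\mathcal V$ with generator $-L$, and let $\tau$ be its hitting time of $S$. For the walk started at $i$, let $\zeta$ be the first time at which $|X_t-i|=\sigma_i$, with $\zeta=\infty$ if there is no such time.

**Lemma 7.** *If $c_0$ is small enough, then every follower $i$ satisfies*

$$\mathbb E_i\tau\le R_*^2/4,\qquad\mathbb E_ie^{2a_+\tau}\le2,\qquad\mathbb P_i(\zeta<\tau)\le\eta^2/32.$$

**Proof.** We use two standard facts about the simple random walk on $\mathbf Z^2$ (Lawler and Limic, 2010, Chapter 6). Suppose it starts at distance $b\ge1$ from a point $k$. It hits $k$ before leaving the square of radius $4b$ about $k$ with probability at least $c/\log(2b)$. It leaves that square in expected time at most $Cb^2$.

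The walk $X$ is the image under $\pi$ of the walk on $\mathbf Z^2$. A follower $j$ has a leader $k$ at a distance $b$ with $1\le b\le\lambda\rho_k\le2\lambda\rho_j$. In particular $\sigma_j\ge1$, so $\rho_j\le2\sigma_j\le2R_*$.

A *trial* from $j$ runs the lifted walk until it hits $k$ or leaves the square of radius $4b$ about $k$. The trial hits $k$ with probability at least $c/p$. It has expected duration at most $C\lambda^2R_*^2$, and it moves the walk by at most $6b\le12\lambda\rho_j$.

Repeating trials until $S$ is hit gives $\mathbb E_i\tau\le Cp\lambda^2R_*^2\le R_*^2/4$. The Markov property then gives $\mathbb E_i\tau^h\le h!\,(R_*^2/4)^h$ for all integers $h\ge1$. Since $a_+R_*^2\le1$, the second bound follows by summing the exponential series.

On $Q(i,\sigma_i)$ we have $\rho_j\le3\sigma_i$. A trial started there moves the walk by at most $36\lambda\sigma_i$. If $\zeta<\tau$, then at least $1/(36\lambda)-1$ consecutive trials fail. For small $c_0$, this has probability at most

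$$(1-c/p)^{p^2/(36c_0)-1}\le4^{-p}\le\eta^2/32.\qquad∎$$

**Theorem 2.** *Let $a\in\mathbf R$, let $\mathcal P$ be a pattern, and let $0<\eta\le1/2$. One can compute in polynomial time a set $S$ with*

$$|S|\le C\,\Phi\log^6(N/\eta),$$

*a point $x^*\in\mathcal P^\eta$, and constants $b_i$, $i\in S$, with the following property. Under the control strategy*

$$u_i=b_i-\kappa x_i,\qquad\kappa=|a|+9n, \tag{10}$$

*every solution of (1) satisfies $\|x(t)-x^*\|_2\le e^{-t/n}\|x(0)-x^*\|_2$. If $x(0)\in[-1,1]^n$, the inputs are bounded by $C(1+|a|)N^3$.*

**Proof.** Take $w$ from Lemma 6 and $S$ from (9). The radii $\sigma_i$ are computed by linear programming. Let $F$ be the set of followers. If $F$ is empty, the statements about $F$ below are vacuous.

The matrix $L_{FF}^{-1}$ is nonnegative, and its row sums are $\mathbb E_i\tau\le R_*^2/4$. Hence

$$L_{FF}-aI\succeq3R_*^{-2}I\succeq(3/n)I. \tag{11}$$

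So there is a unique $x^*$ with $x^*=w$ on $S$ and $Lx^*=ax^*$ on $F$.

Fix $i\in F$, and let $y^\pm$ satisfy (5) on $Q(i,\sigma_i)$. The process $e^{at}x^*(X_t)$ is a martingale up to time $\tau$, and $e^{at}y^+(X_t)$ is a martingale up to time $\zeta$. Before time $\tau$ both are dominated by a multiple of $e^{a_+\tau}$. Optional stopping gives

$$x_i^*=\mathbb E_i\big[e^{a\tau}w(X_\tau)\big],\qquad y_i^+=\mathbb E_i\big[e^{a(\tau\wedge\zeta)}y^+(X_{\tau\wedge\zeta})\big].$$

On the event $\tau\le\zeta$ we use (5). On its complement we use $|w|,|y^+|\le1$. Lemma 7 and the Cauchy–Schwarz inequality yield

$$x_i^*-y_i^+\le2\epsilon\,\mathbb E_ie^{a_+\tau}+2\,\mathbb E_i\big[e^{a_+\tau};\,\zeta<\tau\big]\le2\sqrt2\,\epsilon+\eta/2\le\eta.$$

In the same way $x_i^*\ge y_i^--\eta$. Since $y_i^\pm\in I_i$, we conclude that $x^*\in\mathcal P^\eta$.

Put $b_i=((L-aI)x^*)_i+\kappa x_i^*$. Under (10), the error $z=x-x^*$ obeys $\dot z=-Hz$, where $H=L-aI+\kappa BB^T$. By (11) and $\|L_{FS}\|_2\le4$,

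$$z^THz\ge\frac3n\|z_F\|_2^2-8\|z_F\|_2\|z_S\|_2+9n\|z_S\|_2^2\ge\frac1n\|z\|_2^2.$$

This proves the convergence. The input bound follows from $u_i=((L-aI)x^*)_i-\kappa z_i$ and $\|z(t)\|_2\le3N$. ∎

Combining Theorems 1 and 2 gives the main result.

**Theorem 3.** *On the $N\times N$ grid, for every $a\in\mathbf R$, every pattern $\mathcal P$ and every $0<\eta\le1/2$, the leader set of Theorem 2 satisfies*

$$|S|\le C\,\ell_\Lambda(\mathcal P)\,\log(N\Lambda)\log^6(N/\eta)\qquad\text{for all }1\le\Lambda<\infty.$$

*If $a\le0$, then $|S|\le C\,\ell_\infty(\mathcal P)\log^7(N/\eta)$.*

**Remark 2.** The constants $b_i$ are computed offline from the whole pattern. During operation, each leader measures only its own state. Thus, once the error $\eta$ is accepted, observers and communication can reduce the number of leaders by at most the factor in Theorem 3. For a sign pattern, the choice $\eta=\gamma/2$ gives every agent its correct sign.

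## 5 Geometric examples

In this section $a=0$, and we also consider the grid $\{1,\dots,N\}^d$ with $d\ge2$ and $n=N^d$. Constants may now depend on $d$, and from Lemma 9 on also on the shape and its position.

For $\alpha\in\{\pm1\}^n$, put $\ell(\alpha)=\min_{\gamma>0}\ell_\infty(\mathcal P(\alpha,\gamma))$. This is the least size of a nonempty set $S$ for which some $x$ has the strict signs $\alpha$ and is harmonic outside $S$. Necessity follows from Lemma 1. For sufficiency, rescale $x$ and use the control (10), which converges because $L+\kappa BB^T$ is positive definite.

A shape $\Omega\subset(0,1)^d$ defines the vector $\alpha^{\Omega,N}$, whose $i$th entry is $1$ if $i/N\in\Omega$ and $-1$ otherwise. If all amplitudes had to be equal, every agent on the interface would have to be a leader. For a fixed shape this means order $N^{d-1}$ leaders. Signs alone are much cheaper.

In the plane, Theorem 2 and (3) give the following criterion. If $Z$ is a finite nonempty set of points and the radii of $\mathcal P(\alpha,N^{-5})$ satisfy $r_i\ge c\operatorname{dist}(i,Z)$ for all $i$, then

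$$\ell(\alpha)\le C|Z|\log^7N. \tag{12}$$

Lower bounds come from counting, as in Cover (1965).

**Lemma 8.** *At most $(n+1)^{2m}$ vectors $\alpha$ satisfy $\ell(\alpha)\le m$.*

**Proof.** We may assume $m\le n$ and enlarge each leader set to size $m$. There are at most $n^m$ such sets. For each of them, the functions harmonic outside it form a space of dimension $m$. The $n$ coordinate hyperplanes cut this space into at most $\sum_{k\le m}\binom nk\le(n+1)^m$ open regions. ∎

**Theorem 4.** *Let $\Omega$ range over the convex subsets of $[1/8,7/8]^2$ that contain a disc of radius $1/4$. For large $N$,*

$$c\,N^{2/3}/\log N\le\max_\Omega\ell(\alpha^{\Omega,N})\le C\,N^{2/3}\log^7N.$$

**Proof.** The positive agents are exactly the lattice points of their convex hull $W$. The vertex set $Z$ of $W$ has size at most $CN^{2/3}$, since a convex lattice polygon of area $A$ has at most $CA^{1/3}$ vertices (Andrews, 1963).

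The polygon $W$ contains a disc of radius $N/5$. By radial projection from its center, two points of $\partial W$ at distance $t$ are joined by a boundary arc of length at most $Ct$. Hence, for small $c$, the square of radius $c\operatorname{dist}(i,Z)$ about an agent $i\notin Z$ meets at most one side of $W$.

If the square meets no side, a constant is an admissible local equilibrium on it. If it meets one side, it avoids the border of the grid. The signs on it are then those of $f+1/2$, where $f$ is an affine function with integer coefficients that vanishes on the side and satisfies $|f|\le2N^2$ on $\mathcal V$. So $(f+1/2)/(3N^2)$ is an admissible local equilibrium, and (12) gives the upper bound.

The convex hull of the lattice points in a disc of radius $0.3N$ about a central lattice point has at least $cN^{2/3}$ vertices (Bárány and Larman, 1998). Deleting any subset of these vertices leaves the set of positive agents of a shape in our class. This gives $2^{cN^{2/3}}$ distinct sign vectors, and Lemma 8 gives the lower bound. ∎

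For curved boundaries we need almost harmonic lattice functions with a prescribed zero set.

**Lemma 9.** *Let $\Gamma$ be a compact part of a two-sided real-analytic hypersurface in $(0,1)^d$, and let $\delta$ be the signed distance to the hypersurface. For every $q$ there is a neighborhood of $\Gamma$ on which, for all large $N$, some function $f$ satisfies*

$$\tfrac12\le f/\delta\le2,\qquad |(Lf^N)_i|\le CN^{-q},\quad\text{where }f^N_i=f(i/N).$$

**Proof.** Put $h=1/N$. For a smooth function, Taylor's formula gives

$$-Lf^N=h^2\big(\Delta f+h^2D_1f+\dots+h^{2q}D_qf\big)+O(h^{2q+4}),$$

with constant-coefficient differential operators $D_j$. By the Cauchy–Kovalevskaya theorem, the Poisson equation with an analytic right side and analytic Cauchy data has a unique analytic solution near $\Gamma$.

Let $\Delta f_0=0$, with value $0$ and normal derivative $1$ on the hypersurface. For $1\le j\le q$, let $\Delta f_j=-\sum_{k<j}D_{j-k}f_k$, with zero Cauchy data. Then $f=\sum_{j\le q}h^{2j}f_j$ has both properties on a sufficiently small neighborhood. ∎

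Below, "almost every translate" refers to the translates whose closure lies in $(0,1)^d$. Analytic arcs are regular and extend analytically past their endpoints.

**Theorem 5.** *Let $a=0$.*

*(i) Let $\Omega\subset(0,1)^2$ be bounded by finitely many disjoint Jordan curves, each made of finitely many analytic arcs that meet without cusps. For almost every translate of $\Omega$, we have $\ell(\alpha^{\Omega,N})=O(\log^7N)$.*

*(ii) Let $\Omega\subset(0,1)^d$ be bounded by a compact real-analytic hypersurface. For almost every translate of $\Omega$, we have $\ell(\alpha^{\Omega,N})=O(\log^{d-1}N)$.*

*(iii) For every $d\ge2$ there is a shape as in (ii) such that almost every translate satisfies $\ell(\alpha^{\Omega,N})\ge c\log^{d-1}N$ for all large $N$.*

*The bounds in (i) and (ii) are attained with contrast at least $N^{-C}$.*

**Proof.** Consider the translations for which some point $i/N$ lies within $N^{-d-2}$ of the boundary, including the slightly extended arcs in case (i). They have measure $O(N^{-2})$. By the Borel–Cantelli lemma, we may assume that this happens for only finitely many $N$. We use Lemma 9 with $q=2d+4$ and with $\delta$ positive on the side of $\Omega$.

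(i) Let $Z$ be the set of endpoints of the arcs, scaled by $N$. There are no cusps, so for small $c$ the square of radius $c\operatorname{dist}(i,Z)$ about $i$ meets at most one scaled arc. If it meets none, a constant is an admissible local equilibrium.

Otherwise, the function $f^N$ of Lemma 9 for that arc has the correct signs on the square, and $N^{-4}/2\le|f^N|\le1/2$ there. Replace it by the harmonic function with the same values on the boundary of the square. By the maximum principle, this changes it by at most $CN^{2-q}=CN^{-6}$. The result is an admissible local equilibrium for contrast $N^{-5}$, so (12) applies.

(ii) Write $\alpha=\alpha^{\Omega,N}$. Choose $\beta>0$ so that the set $\{|\delta|\le5\beta\}$ lies in the open unit cube and in the neighborhood of Lemma 9. On this set, let $w$ be $f^N$ clipped to $[-\beta,\beta]$. Elsewhere let $w=\beta\alpha$.

Then $w=f^N$ where $|\delta|\le\beta/2$, and $w=\beta\alpha$ where $|\delta|\ge2\beta$. Also $L\min\{f^N,\beta\}\ge\min\{Lf^N,0\}$, and the symmetric inequality holds on the negative side. Consequently

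$$Lw=\mu+O(N^{-q}),\qquad\alpha_i\mu_i\ge0,\qquad\|\mu\|_1\le Cn,$$

where $\mu$ is supported in $\{\beta/3\le|\delta|\le3\beta\}$.

Let $o$ be a corner of the grid. Let $G$ be the inverse of $L$ with row and column $o$ deleted, extended by zero. The entry $G_{jj}$ is the effective resistance between $j$ and $o$, so $0\le G_{ij}\le G_{jj}\le dN$. Moreover $w=w_o\mathbf 1+GLw$.

Call $i$ an *interface agent* if it has a neighbor of the opposite sign. Split the support of $\mu$ into a bounded number of pieces. Choose them so that each lies in the middle half of a lattice cube of side $M\asymp N$ that is contained in $\{\beta/6\le|\delta|\le4\beta\}$. The vector $\mu$ has one sign on each piece. For an interface agent $i$, the function $j\mapsto G_{ij}$ is harmonic in each cube.

By separation of variables, this function is a sum of $2d$ series in the interior of the cube, one for each face. In coordinates $0\le j_l\le M$, the series for the face $j_d=M$ is

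$$\sum_{k\in\{1,\dots,M-1\}^{d-1}}\hat G_k\,\frac{\sinh(\theta_kj_d)}{\sinh(\theta_kM)}\prod_{l<d}\sin\frac{\pi k_lj_l}M,\qquad\sinh^2\frac{\theta_k}2=\sum_{l<d}\sin^2\frac{\pi k_l}{2M}.$$

Here $|\hat G_k|\le CN$ and $\theta_k\ge|k|/M$. In the middle half of the cube, the $k$th term is therefore at most $CNe^{-|k|/4}$. Truncating at $|k|\le C\log N$ approximates $G_{ij}$ within $N^{-q}$. The approximation lies in a space of dimension at most $C\log^{d-1}N$ that does not depend on $i$.

Apply Carathéodory's theorem on each piece. It replaces $\mu$ by a vector of the same sign that is supported on at most $C\log^{d-1}N$ agents of the piece. The new vector has the same total mass and the same inner products with this space. Let $\nu$ be the sum of the new vectors, and put $x=w_o\mathbf 1+G\nu$. At interface agents,

$$|x_i-w_i|\le CN^{d+1-q}=CN^{-d-3},\qquad\alpha_iw_i\ge N^{-d-2}/2.$$

Hence $\alpha_ix_i\ge N^{-d-2}/4$ at the interface agents and at $o$. At every other agent, the function $i\mapsto\alpha_ix_i$ is superharmonic, because $\alpha_i\nu_i\ge0$. By the minimum principle, the same lower bound holds everywhere. Finally, $\|x\|_\infty\le CN^{d+1}$, and $x$ is harmonic outside $\operatorname{supp}\nu\cup\{o\}$.

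(iii) Let $\omega_k$, $k\in\{1,2,\dots\}^{d-1}$, be independent and uniform on $[-1,1]$. Put

$$g(z_1,\dots,z_{d-1})=c_1\sum_k\omega_ke^{-|k|}\prod_{l<d}\cos(8\pi dk_lz_l),$$

where $c_1>0$ is so small that $|g|\le1/8$. This function is analytic, and its Lipschitz constant is bounded uniformly in $\omega$. Let $\Omega$ be the image of the central ball of radius $1/4$ under the shear that adds $g$ to the last coordinate. Its boundary is analytic.

Fix a translation. The highest positive agent in each column determines $g$ within $C/N$ on a full period cell. Thus $\alpha^{\Omega,N}$ determines $\omega_k$ within $CN^{-1/2}$ whenever $|k|\le\frac12\log N$. Any given sign vector therefore has probability at most $\exp(-c\log^dN)$.

By Lemma 8, for small $c_2>0$ the event $\ell(\alpha^{\Omega,N})\le c_2\log^{d-1}N$ has probability at most $\exp(-\frac c2\log^dN)$. These probabilities are summable in $N$. The Borel–Cantelli lemma and Fubini's theorem show that almost every $\omega$ gives a shape with the stated property. ∎

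## 6 Concluding remarks

On the planar grid, the number of leaders that a pattern needs is determined by local feasibility tests, up to logarithmic factors and a small pointwise error. For $a>0$, this comparison is with strategies whose inputs are bounded. A near-minimal leader set can be computed in polynomial time, and its members need not communicate. When $a=0$ and only signs are prescribed, almost every translate of an analytic planar shape is formed exactly by $O(\log N)$ leaders, whereas equal amplitudes require order $N$.

The results are asymptotic, and neither the constants nor the exponent 7 have been optimized. The strategy (10) uses precomputed constants and is not claimed to minimize a quadratic cost. Theorem 2 relies on the grid in two places. Translation invariance limits the crossings of local equilibria, and dimension two lets the random walk hit a sparse leader set. Whether a similar theorem holds for all planar graphs of bounded degree remains open.
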